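# Identifying the Causal Effects of T Cell Receptors under Drift and Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient's pre-selection T cell receptor (TCR) repertoire can serve as an instrument for their mature repertoire. Weinstein, Wood and Blei used this idea to identify the effect of adding a TCR. Their theorem requires deterministic selection, a strong positivity condition, and infinitely many cells. We show that each requirement can be lifted, still with no restriction on the outcome mechanism. First, effects remain identified when selection is followed by an unknown, unconfounded process of drift and mutation, even though fitness can no longer be recovered. Second, when this process is analytic, as it is after a population bottleneck, arbitrarily little variation in the instrument suffices. If fitness is bounded, one generic scalar parameter identifies the effects of all TCRs. Third, we give an identification formula for every finite number of cells. For parametric recombination models, we give a necessary and sufficient algebraic condition for identification.

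&nbsp;

The receptors that a person's T cells carry influence how that person responds to disease. They also record past exposures, which affect health in other ways. So a TCR can be associated with a clinical outcome without causing it.

Weinstein, Wood and Blei (2024), hereafter WWB, proposed a way to remove this confounding. V(D)J recombination gives each patient a distribution $q^z$ over TCR sequences, independent of confounders. Selection then reweights it by a confounded fitness function $r$, producing the mature repertoire $q^a=\mathrm f(q^z,r)$, where

$$\mathrm f(q,r)(x)=\frac{r(x)q(x)}{\sum_{x'}r(x')q(x')}.$$

Fitness can be read off as $r\propto q^a/q^z$ and adjusted for. WWB's Theorem 1 states that, under positivity and in the limit of infinitely many cells, adding a sequence $\star$ at dose $\epsilon$ has the effect

$$\mathrm p(y\,;\mathrm{do}_\epsilon(\star))=\iint \mathrm p\big(y\mid(1-\epsilon)q^a+\epsilon\delta_\star,\,r\big)\,\mathrm p(q^a,r)\,\mathrm dq^a\,\mathrm dr. \tag{1}$$

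The argument rests on exact recovery of $r$. But clones also grow and die by chance, and B cell receptors mutate. The ratio $q^a/q^z$ then mixes fitness with noise. WWB list drift as a limitation of their approach, and hypermutation as an obstacle to extending it. Their positivity condition is demanding too: it requires that some patients' recombination machinery produce almost nothing but $\star$ (Section 1.3).

Our approach does not recover fitness. In logarithmic coordinates, selection is a translation. The observed data are therefore convolutions of an unknown noise likelihood with an unknown fitness distribution. We show that both unknowns cancel from the causal effect.

**Contribution.** We work with a finite sequence space and positive fitness, the setting in which WWB verify their positivity condition (their Appendix A.4).

- Theorem 1 identifies TCR effects under unknown drift and mutation after selection. Formula (1), for an instrument with a positive density, is its noiseless case. Proposition 1 shows that the conditions on the noise cannot simply be dropped.
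- Theorem 2 removes the requirement that the instrument have full support. It also characterizes the recombination models that identify all effects.
- Theorem 3 removes the limit of infinitely many cells. It gives an exact criterion for whether the effect of a given TCR is identified.

**Related Work.** Formula (1) is a control function argument (Imbens and Newey, 2009; Puli and Ranganath, 2020) inside a hierarchical causal model (Weinstein and Blei, 2024). Control functions need not exist when the treatment has several sources of unobserved variation (Kasy, 2011). Han and Kaido (2024) give bounds when the control is known only to lie in a set, and de Paula and Tamer (2026) interpret instrumental variable estimands under stochastic treatment choice. With limited instrument support, control function methods typically restrict the outcome mechanism (Florens et al., 2008; Torgovitsky, 2015; Newey and Stouli, 2021) or give bounds (Franguridi and Liu, 2025).

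The closest general result is Theorem 1 of Miao et al. (2023), which also allows a noisy treatment and an unrestricted outcome. It identifies hard interventions under two conditions: the treatment-confounder distribution is identified up to an invertible transformation of the confounder, and a completeness property holds. The first condition fails in our model class, and we do not assume the second. We also treat interventions that depend on the patient's existing repertoire. With a single cell, our model is a multinomial choice model, for which treatment effects have been studied extensively (e.g. Lee and Salanié, 2018).

Several of our tools come from elsewhere. Log-ratio coordinates are due to Aitchison (1982). Cancelling a shared convolution factor is the cross-relation of blind channel identification (Xu et al., 1995), and Jiang et al. (2023) use Fourier ratios for point process instruments. Nearly translation-invariant weights are familiar from the Hunt–Stein theorem (Bondar and Milnes, 1981). Analytic continuation is an established substitute for large support in random coefficient models (Fox et al., 2012; Gaillac and Gautier, 2021). Lemma 5 adapts Bohr's classical device of reading a Dirichlet series as a power series in several variables.

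## 1 Learning the Effects of TCRs from Noisy Repertoires

We first set out the model (Section 1.1) and identify its effects (Section 1.2). We then weaken the demands on the instrument (Section 1.3) and on the number of cells (Section 1.4). Proofs are in Appendix A.

### 1.1 A Causal Model with Drift and Mutation

Let $\mathcal X=\{0,\dots,d\}$, with $d\ge1$, be the set of sequences. Let $\Delta$ be the closed simplex of distributions on $\mathcal X$.

**Definition 1 (Noisy repertoire IV model).** *Each patient's variables are generated as*

$$(u,r)\sim\mathrm p(u,r),\qquad q^z\sim\mathrm p(q^z),\qquad A\sim D\big(\cdot\mid \mathrm f(q^z,r)\big),\qquad Y\sim\mathrm p(y\mid A,u).$$

*Here $q^z$ and $r$ are strictly positive, and $q^z$ is independent of $(u,r)$. The confounder $u$ and the mature repertoire $A$ take values in standard Borel spaces, and $Y$ is real. We observe the law of $(q^z,A,Y)$.*

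We call the Markov kernel $D$ the *noise*. It is unknown, as are $\mathrm p(u,r)$ and $\mathrm p(y\mid A,u)$. WWB's collapsed model is the case $A=\mathrm f(q^z,r)$.

**Intervention.** An intervention is a known Markov kernel $T$. It draws $A^T\sim T(\cdot\mid A)$, and then $Y\sim\mathrm p(y\mid A^T,u)$. Its *effect* $\mathrm p(y\,;T)$ is the resulting law of $Y$. When $A\in\Delta$, the intervention $\mathrm{do}_\epsilon(\star)$ sets $A^T=(1-\epsilon)A+\epsilon\delta_\star$. We always take $0<\epsilon<1$. An effect is *identified* in a class of models if any two models in the class with the same observed law give the same effect.

**The likelihood of the noise.** Let $G=\mathbb R^{\mathcal X}/\mathbb R\mathbf 1\cong\mathbb R^d$, with norm $\|s\|=\max_xs_x-\min_xs_x$. The softmax $\pi$ maps $G$ bijectively onto the interior of $\Delta$. Put $Z=\log q^z$ and $R=\log r$, viewed in $G$. Then $\mathrm f(q^z,r)=\pi(Z+R)$.

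We describe the noise through a factorization

$$\mathrm ds\;D(\mathrm da\mid\pi(s))=\lambda(\mathrm da)\,L_a(\mathrm ds), \tag{2}$$

where $\mathrm ds$ is Lebesgue measure and $\lambda$ is $\sigma$-finite. The measure $L_a$ is the *likelihood* of the repertoire $a$. It is *flat* if it is a multiple of Lebesgue measure.

**Definition 2 (Regular and analytic noise).** *The noise is regular if (2) holds with*

$$L_a(\mathrm ds)=\ell_a(\pi(s))\,\mathrm ds+\eta_a(\mathrm ds),$$

*where $\ell_a\ge0$ is Hölder continuous on $\Delta$ and the measure $\eta_a$ satisfies $\int e^{c\|s\|}\eta_a(\mathrm ds)<\infty$ for some $c>0$. All constants and exponents may depend on $a$.*

*The noise is analytic if $D(\mathrm da\mid q)=\ell_a(q)\lambda(\mathrm da)$ for all positive $q\in\Delta$, where each $\ell_a$ extends holomorphically to a complex neighborhood of $\Delta$ in $\{\sum_xq_x=1\}$.*

Analytic noise is regular. The definition covers the following examples.

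- *No noise.* Here $L_a$ is a point mass, so the noise is regular. The same holds for an unknown invertible mutation matrix.
- *Dirichlet drift with mutation.* Let $A\sim\mathrm{Dirichlet}(NMq)$, with unknown $N>0$ and an unknown invertible mutation matrix $M$. This is analytic, since $1/\Gamma$ is entire.
- *Any process that begins with a bottleneck.* Draw an unknown, fixed number of founder cells from $q$, and let $A$ be an arbitrary random function of their counts. Then $\ell_a$ is a polynomial. This includes neutral Wright–Fisher evolution with mutation, run for any number of generations.

**Definition 3 (Admissible intervention).** *An intervention is admissible if the law of $A^T$ is absolutely continuous with respect to the law of $A$, and $L_{A^T}$ is almost surely not flat.*

The first condition concerns only the marginal law of $A$. The second is a relevance condition. In the settings below, it holds at $a$ whenever $\mathrm p(q^z\mid A=a)\ne\mathrm p(q^z)$.

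Under Dirichlet drift, $\mathrm{do}_\epsilon(\star)$ is always admissible, because $A$ has a positive density and $\log\ell_a$ is strictly concave. Without noise, it is admissible whenever $Z$ has a positive density.

### 1.2 Identifying TCR Effects

In this model, even the law of fitness is not identified. For example, Gaussian log-fitness without noise gives the same law of $(q^z,A)$ as constant fitness with Gaussian noise on the log scale. Causal effects are identified nonetheless.

**Theorem 1 (TCR effects are identified under unknown noise).** *Suppose $Z$ has an everywhere positive density $g$.*

*(a) With no restriction on the noise, the effect $\mathrm p(y\,;\mathrm{do}(A=a))$ of a hard intervention is identified for almost every $a$ under the law of $A$.*

*(b) Among models with regular noise, the effect of every admissible intervention is identified.*

**The identification formula.** Rescale (2) so that $\lambda$ is the law of $A$. For a Borel set $B$, define observable measures $F_a^B$ by

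$$\Pr(A\in\mathrm da,\,Z\in\mathrm dz,\,Y\in B)=\lambda(\mathrm da)\,g(z)\,F_a^B(\mathrm dz), \tag{3}$$

and write $F_a=F_a^{\mathbb R}$. Let $\mathbf e_x$ be the basis vector for sequence $x$. Let $\kappa$ be the convolution of the $d+1$ signed measures $\delta_{\mathbf e_x}-\delta_{\mathbf 0}$ on $G$. The proof shows that

$$\mathrm p(B\,;T)=\int\lambda(\mathrm da)\int T(\mathrm db\mid a)\int g\,\mathrm dH_{a,b}, \tag{4}$$

where the measure $H_{a,b}$ is determined by

$$\widehat{H_{a,b}*\kappa}=\frac{\widehat{F_a*\kappa}}{\widehat{F_b*\kappa}}\;\widehat{F_b^B*\kappa},\qquad H_{a,b}[0]=F_a[0]\;\mathrm p(B\,;\mathrm{do}(A=b)). \tag{5}$$

Hats denote Fourier transforms. The ratio is computed near the origin and continued meromorphically. The symbol $[0]$ denotes the limiting density at vertex $0$ of the simplex (Appendix A.1). Without noise, $H_{a,b}$ is a rescaled translate of $F_b^B$, and (4) becomes (1).

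Part (b) depends on relevance, on regularity, and on the order of selection and noise. Each plays a real role.

**Proposition 1 (Limits of identification).** *Let $d=1$, let $Z$ be standard normal, and consider $\mathrm{do}_\epsilon(1)$. The conclusion of Theorem 1(b) fails after any one of the following changes:*

*(i) admissibility allows flat likelihoods;*

*(ii) Hölder continuity is weakened to continuity;*

*(iii) the noise acts before selection instead of after it.*

### 1.3 Identifying Effects with Limited Variation

How much must the instrument vary? Consider the noiseless model, and suppose $q^z(\star)\le c$ almost surely for some $c<1$. Given $r$, the essential supremum $c_r$ of $A(\star)$ is then below one. The intervention raises it to $(1-\epsilon)c_r+\epsilon>c_r$. So WWB's positivity condition fails at every dose. Identification fails too: taking $u=r$, we can alter the outcome mechanism on $\{A(\star)>c_r\}$ without changing the data.

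Drift removes this obstruction. It can do so even when $q^z$ lies in a low-dimensional parametric family.

**Definition 4 (Recombination model).** *The instrument follows a recombination model if $q^z(x)\propto z_x(\beta)$, where*

$$z_x(\beta)=\sum_{i\in E_x}c_i\exp(h_i\cdot\beta).$$

*The sets $E_x$ are finite, nonempty and disjoint, $c_i>0$, and $h_i\in\mathbb R^K$. The patient's parameter $\beta$ has a density on $\mathbb R^K$, with arbitrary support. We write $w_x=z_x/z_0$.*

We think of $E_x$ as the recombination scenarios that produce sequence $x$. We say *fitness is bounded* if $R$ has compact support. The bound need not be known.

**Theorem 2 (Full support is unnecessary).** *Consider models with analytic noise.*

*(a) If $Z$ has a density, with any support, then the effect of every admissible intervention is identified.*

*(b) Fix a recombination model for the instrument, and let fitness be bounded. The effects of all admissible interventions are identified in all such models if and only if the functions $w_1,\dots,w_d$ are algebraically independent over $\mathbb R$.*

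For example, let $q^z(x)\propto c_xe^{\beta h_x}$, with $\beta$ a scalar that is uniform on an arbitrarily short interval. The condition in (b) holds exactly when $h_1-h_0,\dots,h_d-h_0$ are linearly independent over $\mathbb Q$. This is true for almost every $h$. One scalar instrument then identifies the effects of a $d$-dimensional treatment under $d$-dimensional confounding.

Proposition 1(iii) rules out arbitrary noise before selection. A standard form of drift at that stage is still allowed.

**Corollary 1 (Drift on both sides of selection).** *Suppose selection acts on $\tilde q\sim\mathrm{Dirichlet}(Nq^z)$ in place of $q^z$, where $N$ is known and the draw is independent of $(u,r)$. Then both conclusions of Theorem 1 hold whenever $Z$ has a density, with any support.*

### 1.4 Identifying Effects with Finitely Many Cells

In WWB's hierarchical model, the outcome depends on $m$ cells drawn from $\mathrm f(q^z,r)$. Their theorem takes $m\to\infty$. We keep $m$ finite, and let $A$ be the vector of cell counts:

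$$A\sim\mathrm{Multinomial}\big(m,\mathrm f(q^z,r)\big).$$

We call this the *$m$-cell model*. Here $\mathrm{do}_\epsilon(\star)$ replaces each cell by $\star$, independently with probability $\epsilon$. Equivalently, it draws the cells from $(1-\epsilon)\mathrm f(q^z,r)+\epsilon\delta_\star$, which is WWB's formal definition (their Appendix A.1). The noise is analytic and the intervention is admissible.

Label the sequences so that $\star\ne0$. In a recombination model, call $\star$ *free* if $w_\star$ is transcendental over the field $\mathbb R(w_x:x\ne\star)$. In words, the frequency of $\star$ is not an algebraic function of the relative frequencies of the other sequences.

**Theorem 3 (TCR effects are identified with finitely many cells).** *Consider the effect of $\mathrm{do}_\epsilon(\star)$ in the $m$-cell model.*

*(a) Let $m\ge1$. The effect is identified if $q^z(\star)$ has an atomless conditional law given the relative frequencies of the other sequences. This also holds for countably infinite $\mathcal X$.*

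*(b) Let $m\ge2$, fix a recombination model, and let fitness be bounded. The effect is identified if and only if $\star$ is free.*

In both cases there is an explicit formula. Let $F_n^B(q)=\Pr(A=n,Y\in B\mid q^z=q)$. Obtain $q^{(t)}$ from $q$ by multiplying $q(\star)$ by $1+t$ and renormalizing. The proof shows that the data determine $F_n^B(q^{(t)})$ for all $t\ge0$, and that

$$\mathrm p(B\,;\mathrm{do}_\epsilon(\star))=\sum_n\sum_{j=0}^{n_\star}\binom{n_\star}{j}\epsilon^j(1-\epsilon)^{m-j}\;\mathbb E\big[I_{n,j}(q^z)\big]. \tag{6}$$

Here $I_{n,0}(q)=F_n^B(q)$ and $I_{n,m}(q)=\lim_{t\to\infty}F_n^B(q^{(t)})$. For $0<j<m$,

$$I_{n,j}(q)=\frac{\Gamma(m)}{\Gamma(j)\Gamma(m-j)}\int_0^\infty\frac{t^{j-1}}{(1+t)^{n_\star}}\,F_n^B(q^{(t)})\,\mathrm dt.$$

## 2 Discussion

TCR effects can be identified without reconstructing the selective pressures on any patient. Drift prevents that reconstruction, but it also exposes patients to repertoires that selection alone would never produce. This is why noise can weaken the requirements on the instrument.

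**Assumptions and limitations.** We retain WWB's assumptions that the instrument is unconfounded and that confounders act on the repertoire only through fitness. Selection acts at a single stage, so repeated alternation of confounded selection and drift is not covered. The variable $A$ must be the repertoire that acts on the outcome, rather than a subsample of it.

We treat $q^z$ as observed. It would suffice for each patient to supply a random number of reads from $q^z$, where this number is unbounded and independent of the other variables. The reads give all moments $\mathbb E[\prod_jq^z(x_j)\,\mathbb 1\{(A,Y)\in C\}]$. These determine the joint law, since polynomials are dense in $C(\Delta)$.

Theorem 3 also has a negative consequence. Models such as IGoR (Marcou et al., 2018) sum products of event probabilities, which leads to integer vectors $h_i$. The ratios $w_x$ are then rational functions of $K$ variables, so at most $K+1$ sequences are free. If patients' pre-selection repertoires vary only within such a family, the effects of the remaining sequences cannot be identified without further restrictions, for example on fitness or on the outcome.

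**Future work.** Our results concern identification only. Deconvolution and analytic continuation can be severely ill-conditioned, and we prove no estimation rates. A natural next question is how the required cohort size depends on the strength of drift and the spread of the instrument.

## A Details on Identification

Throughout, we compare two models with the same observed law, and mark the second with primes. We use without further comment that a nonzero real analytic function on a connected open set vanishes only on a Lebesgue null set.

### A.1 Cancelling the unknown noise

Likelihoods need not be integrable over $G$, so we cannot take their Fourier transforms directly. We show that convolution with $\kappa$ makes them integrable, and loses only a constant.

Let $\mathcal C$ be the space of signed Radon measures $M=\ell(\pi(s))\,\mathrm ds+\eta$, with $\ell$ continuous on $\Delta$ and $\eta$ a finite signed measure. Let $M[x]$ be the value of $\ell$ at vertex $x$ of $\Delta$. This depends only on $M$, because for $\varphi\in C_c(G)$,

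$$\int\varphi(s-j\mathbf e_x)\,M(\mathrm ds)\longrightarrow M[x]\int\varphi\qquad(j\to\infty). \tag{7}$$

Let $\nu$ be a finite signed measure. The map $q\mapsto\int\ell(\mathrm f(q,e^{-v}))\,\nu(\mathrm dv)$ is continuous on $\Delta$ by dominated convergence, and selection fixes the vertices. Hence

$$M*\nu\in\mathcal C,\qquad(M*\nu)[x]=M[x]\,\nu(G). \tag{8}$$

**Lemma 1.** *If $M\in\mathcal C$ and $M*\kappa=0$, then $M=M[0]\,\mathrm ds$.*

*Proof.* Put $M_0=M$ and $M_{x+1}=M_x*(\delta_{\mathbf e_x}-\delta_{\mathbf 0})$, so that $M_{d+1}=0$. If $M_{x+1}=0$, then $M_x$ is invariant under translation by $\mathbf e_x$, and (7) gives $M_x=M_x[x]\,\mathrm ds$. For $x\ge1$, equation (8) gives $M_x[x]=0$, so $M_x=0$. By downward induction $M_1=0$. The case $x=0$ now gives the claim. ∎

Call a measure *regular* if it has the form of $L_a$ in Definition 2.

**Lemma 2.** *If $L$ is regular, then $L*\kappa$ is a finite signed measure with a real analytic Fourier transform.*

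*Proof.* It suffices to show that $|L*\kappa|$ has an exponential moment. This is clear for $\eta*\kappa$. Let $\ell$ have Hölder exponent $\alpha$.

Lowering the weight of $x$ rescales all other frequencies by a common factor. So $\|\pi(s-\mathbf e_x)-\pi(s)\|_1\le2\pi_x(s)$, and

$$|\ell(\pi(s-\mathbf e_x))-\ell(\pi(s))|\le C\pi_x(s)^\alpha.$$

The other factors of $\kappa$ involve finitely many translations, each of which changes $\pi_x$ by a bounded factor. Thus $|(\ell\circ\pi)*\kappa|(s)\le C'\pi_x(s)^\alpha$ for every $x$. Finally, $\min_x\pi_x(s)\le e^{-\|s\|}$. ∎

**Lemma 3 (Cancellation).** *Let $L_1,L_2,L_1',L_2'$ be regular, with $L_2$ not flat. Let $P,P'$ be probability measures and $\nu,\nu'$ finite measures. Suppose*

$$L_1*P=L_1'*P',\qquad L_2*P=L_2'*P',\qquad L_2*\nu=L_2'*\nu'.$$

*Then $\nu(G)=\nu'(G)$ and $L_1*\nu=L_1'*\nu'$.*

*Proof.* Let $\phi_i$ and $\phi_i'$ be the transforms of $L_i*\kappa$ and $L_i'*\kappa$. They are analytic by Lemma 2. By Lemma 1, $\phi_2\not\equiv0$, so $\phi_2$ can be cancelled from any identity between continuous functions. The hypotheses give

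$$\phi_i\hat P=\phi_i'\hat P'\quad(i=1,2),\qquad\phi_2\hat\nu=\phi_2'\hat\nu'.$$

Near the origin $\hat P\hat P'\ne0$, so $\phi_1\phi_2'=\phi_1'\phi_2$ there. By analyticity this holds everywhere. Therefore

$$\phi_2\,\phi_1\hat\nu=\phi_1\phi_2'\hat\nu'=\phi_2\,\phi_1'\hat\nu',\qquad\phi_2\,\hat\nu\hat P'=\phi_2'\hat\nu'\hat P'=\phi_2\,\hat\nu'\hat P.$$

Cancel $\phi_2$ in both identities. The second, evaluated at the origin, gives $\nu(G)=\nu'(G)$. The first says that $M=L_1*\nu-L_1'*\nu'$ satisfies $M*\kappa=0$.

Applying (8) to $L_1*P=L_1'*P'$ gives $L_1[0]=L_1'[0]$. Hence $M[0]=L_1[0]\nu(G)-L_1'[0]\nu'(G)=0$, and Lemma 1 gives $M=0$. ∎

### A.2 Proof of identification (Theorem 1)

Put $V=-R$ and $S=Z+R$, so that $Z=S+V$. Let $P$ be the law of $V$. Fix a Borel set $B$ and define

$$\mu(a,v)=\mathbb E[\mathrm p(B\mid a,u)\mid V=v],\qquad\nu_a(\mathrm dv)=\mu(a,v)P(\mathrm dv).$$

Given $V$, the confounder $u$ is independent of $(Z,A,A^T)$. Consequently

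$$\Pr(Y\in B\mid Z,V,A)=\mu(A,V),\qquad\mathrm p(B\,;T)=\mathbb E\,\mu(A^T,V),\qquad\mathrm p(B\,;\mathrm{do}(A=a))=\nu_a(G).$$

**Hard interventions.** We reweight patients so that $A$ becomes nearly independent of $V$. Let $\check P$ be the law of $R$. For $j\ge2$, define the probability measure

$$Q_j=\frac1j\sum_{i\ge0}(1-1/j)^i\,\check P^{*i}.$$

It satisfies $Q_j*\check P\le(1-1/j)^{-1}Q_j$. Define $Q_j'$ likewise for the second model. Let $g_j$ be the convolution of $Q_j*Q_j'$ with the probability density proportional to $e^{-\|z\|/j}$. Then $g_j$ is a positive density, and

$$g_j(s+v)\ge e^{-\|v\|/j}g_j(s),\qquad\int g_j(s+v)\,P(\mathrm dv)\le(1-1/j)^{-1}g_j(s).$$

The second inequality also holds for $P'$.

In both models, replace the density $g$ of $Z$ by $g_j$. This multiplies the observed law by $g_j/g>0$. So the two models still share an observed law $\Pr_j$, with the same null sets as before.

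The conditional law of $V$ given $S=s$ is now proportional to $g_j(s+v)P(\mathrm dv)$. It is therefore bounded below by the measure

$$(1-1/j)\,e^{-\|v\|/j}P(\mathrm dv).$$

Since $A$ is independent of $V$ given $S$, the same lower bound holds for the law of $V$ given $A$. It also holds for $P$ itself. The lower bound has mass $1-\delta_j$, where $\delta_j\to0$. As $0\le\mu\le1$,

$$\big|\Pr\nolimits_j(Y\in B\mid A=a)-\nu_a(G)\big|\le\delta_j$$

for almost every $a$. The second model satisfies the analogous bound. Letting $j\to\infty$ gives $\nu_a(G)=\nu_a'(G)$ almost everywhere. Taking $B$ to range over rational half-lines proves (a).

**Admissible interventions.** Replace $\lambda$ and $\lambda'$ by $\lambda+\lambda'$ and rescale the likelihoods, so that both models use the same $\lambda$. This preserves regularity and admissibility.

By (2), the law of $(V,S,A)$ is $P(\mathrm dv)\,g(s+v)\,\lambda(\mathrm da)\,L_a(\mathrm ds)$. It follows that (3) and (4) hold with

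$$F_a=L_a*P,\qquad F_a^B=L_a*\nu_a,\qquad H_{a,b}=L_a*\nu_b. \tag{9}$$

Test (3) against $\varphi(z)/g(z)$, for $\varphi$ in a countable measure-determining family of nonnegative functions in $C_c(G)$. This shows that $F_a=F_a'$ and $F_a^B=F_a'^B$ for all $a$ in a set $\mathcal A_0$ whose complement is $\lambda$-null.

Let $a,b\in\mathcal A_0$, with $L_b$ not flat. Lemma 3, applied with $L_1=L_a$, $L_2=L_b$ and $\nu=\nu_b$, gives $H_{a,b}=H_{a,b}'$.

By admissibility, the remaining pairs $(a,b)$ are null under the law of $(A,A^T)$, which the two models share. They contribute nothing to (4) in either model, because $\int g\,\mathrm dH_{a,b}\le\int g\,\mathrm dF_a$ and the right side is the $\lambda$-density of $A$. So the effects agree, proving (b). Formula (5) follows from (8), (9) and Lemma 2, and it determines $H_{a,b}$ in $\mathcal C$ by Lemma 1. ∎

### A.3 Continuation from limited support

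**Lemma 4.** *Let $\ell$ be holomorphic near $\Delta$, as in Definition 2, and let $\nu$ be a finite signed measure. For nonzero $q\in[0,\infty)^{\mathcal X}$, put $F(q)=\int\ell(\mathrm f(q,e^{-v}))\,\nu(\mathrm dv)$. Then $F\circ\pi$ is real analytic on $G$. If $\nu$ has compact support, $F$ extends analytically to a neighborhood of every nonzero point of $[0,\infty)^{\mathcal X}$.*

*Proof.* For small real $\theta$,

$$\pi_x(s+\mathrm i\theta)=\frac{\pi_x(s)e^{\mathrm i\theta_x}}{\sum_{x'}\pi_{x'}(s)e^{\mathrm i\theta_{x'}}}=\pi_x(s)+O(|\theta|),$$

uniformly in $s$. So $\ell\circ\pi$ is bounded and holomorphic on a tube around $G$. The same is then true of its convolution with $\nu$, which is $F\circ\pi$.

For the second claim, fix a nonzero $q_0\ge0$ and a compact set of positive vectors $r$. The denominator $q_0\cdot r$ is bounded away from zero on this set. So on one complex neighborhood of $q_0$, the functions $q\mapsto\ell(\mathrm f(q,r))$ are holomorphic and uniformly bounded. Integrating against $\nu$ preserves this. ∎

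**Lemma 5.** *Let $F$ be homogeneous of degree zero and real analytic near every nonzero point of $[0,\infty)^{\mathcal X}$. In a recombination model, suppose $F(z(\beta))=0$ on a set of $\beta$ of positive Lebesgue measure.*

*(i) If $w_1,\dots,w_d$ are algebraically independent, then $F\equiv0$.*

*(ii) If $\star$ is free, then $F(z(\beta)+t\mathbf e_\star)=0$ for all $\beta$ and all $t\ge0$.*

*Proof.* By analyticity, $F(z(\beta))=0$ for all $\beta\in\mathbb R^K$.

*Step 1: enlarge the family.* The vectors $h_i$ generate a free abelian group. Let $h^{(1)},\dots,h^{(J)}$ be a basis of this group, and let $k_i\in\mathbb Z^J$ be the coordinates of $h_i$. For $\gamma\in\mathbb R^J$, define

$$\tilde z_x(\gamma)=\sum_{i\in E_x}c_ie^{k_i\cdot\gamma}.$$

Then $z(\beta)=\tilde z(\Lambda\beta)$, where $\Lambda\beta=(h^{(j)}\cdot\beta)_j$. We claim that $F\circ\tilde z\equiv0$.

For each nonzero $k\in\mathbb Z^J$, the linear form $\beta\mapsto k\cdot\Lambda\beta$ is nonzero. Avoiding countably many hyperplanes, choose $\omega$ in the range of $\Lambda$ such that $k\mapsto k\cdot\omega$ is injective on $\mathbb Z^J$. Let $k^*$ be the vector among the $k_i$ that maximizes $k_i\cdot\omega$.

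The vector $e^{-k^*\cdot\gamma}\tilde z(\gamma)$ equals a fixed nonzero vector $z^*\ge0$ plus a linear function of the variables $y_i=e^{(k_i-k^*)\cdot\gamma}$, for $k_i\ne k^*$. Use homogeneity, expand $F$ in a power series at $z^*$, and collect terms. This gives an absolutely convergent expansion

$$F(\tilde z(\gamma))=\sum_{k\in\mathbb Z^J}\alpha_ke^{k\cdot\gamma}$$

on the open set $O$ where all the $y_i$ are sufficiently small. The sum runs over nonnegative integer combinations of the $k_i-k^*$. Since $(k_i-k^*)\cdot\omega<0$, the set $O$ contains $t\omega$ for all large $t$. For the same reason, only finitely many terms have $k\cdot\omega$ above any given level.

The series vanishes at $\gamma=t\omega$, because $t\omega$ lies in the range of $\Lambda$. Suppose some coefficient is nonzero, and let $\alpha_k$ be the nonzero coefficient with the largest value of $k\cdot\omega$. Dividing by $e^{tk\cdot\omega}$ and letting $t\to\infty$ gives $\alpha_k=0$, a contradiction. So $F\circ\tilde z$ vanishes on $O$, and hence everywhere.

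*Step 2: pass from algebra to rank.* The ratios $\tilde w_x=\tilde z_x/\tilde z_0$ are rational functions of $e^{\gamma_1},\dots,e^{\gamma_J}$. Substituting $\gamma=\Lambda\beta$ is injective on Laurent polynomials in these variables, because distinct exponentials in $\beta$ are linearly independent. So the $\tilde w_x$ and the $w_x$ satisfy the same polynomial relations. We now use the Jacobian criterion: the transcendence degree of a family of real rational functions equals the rank of its Jacobian on a dense open set.

In case (i), $\tilde w$ has rank $d$ somewhere, so its image contains an open set. Thus $F\equiv0$.

In case (ii), let $\tilde w_{-\star}$ omit the coordinate $\star$. On a dense open set of $\gamma$, the maps $\tilde w$ and $\tilde w_{-\star}$ have constant ranks that differ by one. By the constant rank theorem, the fiber of $\tilde w_{-\star}$ through such a $\gamma$ is locally a manifold, and $\tilde w_\star$ has nonzero differential along it. By Step 1 and homogeneity, $F(\tilde z(\gamma)+t\mathbf e_\star)=0$ for $t$ near zero. Analyticity extends this to all $t\ge0$, and continuity extends it to all $\gamma$. ∎

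### A.4 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Use a common $\lambda$, as in Appendix A.2. With analytic noise, the measures in (9) have continuous densities, which we view as functions of $q=\pi(z)$. Then

$$\Pr(A\in\mathrm da,Y\in B\mid q^z=q)=F_a^B(q)\,\lambda(\mathrm da),$$

$$\mathrm p(B\,;T)=\int\lambda(\mathrm da)\int T(\mathrm db\mid a)\,\mathbb E[H_{a,b}(q^z)].$$

By Fubini's theorem, for $\lambda$-almost every $a$, the differences $F_a-F_a'$ and $F_a^B-F_a'^B$ vanish almost surely at $q^z$. In case (a), they vanish identically by Lemma 4. In case (b) with algebraically independent ratios, they vanish identically by Lemmas 4 and 5(i). Lemma 3 and admissibility then give equality of the effects, exactly as in Appendix A.2.

Conversely, suppose $w_1,\dots,w_d$ are algebraically dependent. Then some $w_\star$ is algebraic over the others, so $\star$ is not free. Theorem 3(b), proved below, supplies two models with analytic noise and bounded fitness that share an observed law but disagree on an admissible intervention. ∎

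**Corollary 1.** The law of $\tilde q$ is determined by that of $q^z$, and $\log\tilde q$ has a positive density. We show that the law of $(\tilde q,A,Y)$ is identified, using the usual completeness argument for exponential families (Newey and Powell, 2003).

Fix a measurable set $C$. Let $\xi(s)$ be the difference between the two models' values of $\Pr((A,Y)\in C\mid\tilde q=\pi(s))$. In coordinates with $s_0=0$, equality of the observed laws gives

$$\int\xi(s)\Big(1+\sum_{x\ge1}e^{s_x}\Big)^{-N}\exp\Big(N\sum_{x\ge1}q(x)s_x\Big)\,\mathrm ds=0$$

for $q$ in a set of positive Lebesgue measure. This Laplace transform converges absolutely and is analytic for $q$ in the interior of $\Delta$. So it vanishes there, and $\xi=0$ almost everywhere. Now apply Theorem 1 with $\tilde q$ as the instrument. ∎

### A.5 Proof of Theorem 3

**The formula.** Fix $q$ and $r$, and put $p=\mathrm f(q,r)$. Write $\ell_n(p)=\binom mnp^n$ for the multinomial probability of the counts $n$. Then $F_n^B(q)=\mathbb E[\ell_n(\mathrm f(q,r))\,\mu(n,V)]$. Direct calculation gives

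$$\ell_n\big((1-\epsilon)p+\epsilon\delta_\star\big)=\ell_n(p)\sum_{j=0}^{n_\star}\binom{n_\star}j\epsilon^j(1-\epsilon)^{m-j}p_\star^{-j}, \tag{10}$$

$$\ell_n\big(\mathrm f(q^{(t)},r)\big)=\ell_n(p)\,(1+t)^{n_\star}(1+tp_\star)^{-m}. \tag{11}$$

For $0<j<m$,

$$\int_0^\infty t^{j-1}(1+tp_\star)^{-m}\,\mathrm dt=\frac{\Gamma(j)\Gamma(m-j)}{\Gamma(m)}\,p_\star^{-j}.$$

So (11) and Tonelli's theorem give $I_{n,j}(q)=\mathbb E[\ell_n(p)\,p_\star^{-j}\mu(n,V)]$. This identity is trivial for $j=0$, and follows from bounded convergence for $j=n_\star=m$. Multiplying (10) by $\mu(n,V)$, taking expectations and summing over $n$ yields (6).

**Sufficiency.** By (6), it suffices to show that the two models agree on $F_n^B(q^{(t)})$ for all $t\ge0$, for almost every $q$ under $\mathrm p(q^z)$.

For (a), note that $|1+tp_\star|\ge\min(1,1+\operatorname{Re}t)$ when $\operatorname{Re}t>-1$. By (11), $t\mapsto F_n^B(q^{(t)})$ is holomorphic on this half-plane. Conditioning on the relative frequencies of the other sequences confines $q^z$ to a line $\{q^{(t)}:t>-1\}$. On almost every such line, the two models agree on a set of full measure under an atomless law. That set is uncountable, so they agree on the whole line. Neither this argument nor (6) uses finiteness of $\mathcal X$.

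For (b), apply Lemmas 4 and 5(ii) to $F_n^B-F_n'^B$.

**Necessity.** Suppose $\star$ is not free. Then $w_\star$ satisfies a polynomial equation whose coefficients are polynomials in the other ratios, and whose leading coefficient is not identically zero in $\beta$. Homogenizing gives a homogeneous polynomial $\psi$, of some degree $k$, such that almost surely

$$\psi(q^z)=0\qquad\text{and}\qquad t\mapsto\psi(q^z+t\mathbf e_\star)\ \text{ is not the zero polynomial.} \tag{12}$$

Let $u=r$ be uniform on the cube $\Omega=(1,2)^{\mathcal X}$, and put $n=\mathbf e_\star+(m-1)\mathbf e_0$. In the first model, let $Y$ be a fair coin. In the second, let $Y$ be binary with

$$\Pr(Y=1\mid A,r)=\tfrac12+\mathbb 1\{A=n\}\;r^{-n}\,(\psi(\partial)\varphi)(r).$$

Here $\varphi\in C_c^\infty(\Omega)$ is chosen below, and scaled so that this is a probability.

Given $q^z=q$, the two observed laws can differ only through $\Pr(A=n,Y=1)$. Integrating by parts, the difference is

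$$m\,q^n\int(q\cdot r)^{-m}\,\psi(\partial)\varphi\,\mathrm dr=m\,q^n\,\frac{\Gamma(m+k)}{\Gamma(m)}\,\psi(q)\int(q\cdot r)^{-m-k}\,\varphi\,\mathrm dr.$$

This is zero almost surely, by (12). So the observed laws agree.

Now compare the effects using (10). The term $j=0$ contributes nothing, by the same calculation. The term $j=1$ contributes

$$m\epsilon(1-\epsilon)^{m-1}\int\Phi\;\psi(\partial)\varphi\,\mathrm dr,\qquad\text{where}\quad\Phi(r)=\frac1{r(\star)}\,\mathbb E\left[\frac{q^z(0)^{m-1}}{(q^z\cdot r)^{m-1}}\right].$$

Because $m\ge2$,

$$\Phi(r)=\frac1{(m-2)!}\,\mathbb E\int_0^\infty\!\!\int_0^\infty q^z(0)^{m-1}s^{m-2}\,e^{-(sq^z+t\mathbf e_\star)\cdot r}\,\mathrm ds\,\mathrm dt.$$

Thus $\Phi$ is the Laplace transform of a nonzero positive measure $\sigma$, obtained by pushing forward under $(q,s,t)\mapsto sq+t\mathbf e_\star$. By (12) and homogeneity, $\psi\ne0$ holds $\sigma$-almost everywhere.

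It follows that $\psi(-\partial)\Phi$ is the Laplace transform of the nonzero signed measure $\psi\sigma$. By uniqueness of Laplace transforms, it cannot vanish on all of $\Omega$. Choose $\varphi$ with $\int\varphi\;\psi(-\partial)\Phi\,\mathrm dr\ne0$. The two effects then differ. ∎

### A.6 Proof of Proposition 1

We identify repertoires with their log-odds. The intervention is then the map $T(a)=\log\frac{e^a+\epsilon}{1-\epsilon}$.

In each example, $u=R$ and $Y$ is binary, with $\Pr(Y=1\mid A,R)=\frac12+\delta\,\xi(A,R)$ for a bounded function $\xi$. We compare $\delta=0$ with a small $\delta>0$. It suffices to show that $\mathbb E[\xi(A,R)\mid Z,A]=0$ while $\mathbb E\,\xi(T(A),R)\ne0$.

For (i) and (ii), let $a_k=T^k(0)$ for $k\ge0$. Given $S=s$, let $A$ equal $a_0$ with probability $\ell_0(s)$ and $a_1$ with probability $\ell_1(s)$. For $k\ge2$, let it equal $a_k$ with probability $2^{1-k}(1-\ell_0(s)-\ell_1(s))$. Every $a_k$ will have positive probability, so the absolute continuity condition holds. Take $\xi(a,\rho)=\mathbb 1\{a=a_1\}\,\chi(\rho)$. We then need

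$$\mathbb E[\ell_1(z+R)\chi(R)]=0\ \text{ for all }z,\qquad\mathbb E[\ell_0(Z+R)\chi(R)]\ne0. \tag{13}$$

**(i)** Take $\ell_1=\frac14$ and $\ell_0(s)=\frac14(1+e^{-s})^{-1}$. Let $R$ be uniform on $\{-1,1\}$, and let $\chi(\rho)=\rho$. The noise is analytic. Both conditions in (13) hold, since $\mathbb ER=0$ and $\ell_0$ is strictly increasing.

**(ii)** Take $\ell_1(s)=\sin^2(s)/(4s^2)$ and $\ell_0(s)=\frac14e^{-s^2/2}$. All likelihoods are continuous on $\Delta$, and none is flat. Let $R$ have density proportional to $\sin^2(\rho)/\rho^2$, and let $\chi(\rho)=\cos5\rho$.

The transform of $\ell_1$ is supported in $[-2,2]$. The transform of $\chi$ times the density of $R$ is nonnegative, not identically zero, and supported in $3\le|t|\le7$. These supports are disjoint, which gives the first condition in (13). The function $\rho\mapsto\mathbb E\,\ell_0(Z+\rho)$ is a centered Gaussian, so its transform is positive. Parseval's identity gives the second condition.

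**(iii)** Draw one founder $X\in\{0,1\}$ from $q^z$, and add independent standard normal noise $W$. This is an analytic noise kernel. Then apply selection, with $R$ uniform on $\{-1,0,1\}$, so that $A=X+W+R$.

Let $\varphi$ be the standard normal density. Choose a nondegenerate compact interval $I$ on which $T(a)>a+1$. Set

$$\xi(a,\rho)=\mathbb 1\{a\in T(I)\}\,\frac{c_\rho}{\varphi(a-\rho)},\qquad(c_{-1},c_0,c_1)=(1,\,-1-e,\,e).$$

For all real $b$ and $x$,

$$\sum_\rho\varphi(b-x-\rho)\,\xi(b,\rho)=\mathbb 1\{b\in T(I)\}\;e^{xb-x^2/2-x}\,(e^x-1)(e^x-e).$$

This vanishes for $x\in\{0,1\}$, so the observed laws agree. It is positive when $b\in T(I)$ and $x>1$. Apply it with $b=T(a)$ and $x=X+T(a)-a$, then integrate over $a$ and average over $X$. This gives $\mathbb E\,\xi(T(A),R)>0$. ∎
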